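# On Combinatorial Characterizations of Computable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasrati and Ben-David (2023) asked for purely combinatorial characterizations of computable learnability. A combinatorial property is unaffected by renaming the domain, but computable learnability is not. We show that the rational halfplanes can be renamed so that they remain effectively enumerable and yet have no computable agnostic PAC learner, proper or improper. We then characterize learnability under *every* effective naming, for optimal, anytime optimal, and agnostic online learning and for proper and improper PAC learning. All five characterizations use one closure operator, defined from the finite patterns of the class. Inserting it into Littlestone's recursion gives the exact worst-case mistake bounds of computable learners, and their regret up to a logarithmic factor. The results hold for every countable class relative to any sufficiently strong oracle. We show that this proviso cannot be dropped in general, and we remove it from the mistake, regret, and PAC results for broad families of classes.

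## 1 Introduction

The VC and Littlestone dimensions decide learnability without mentioning algorithms. Their known counterparts in computable learning, introduced by Agarwal et al. (2020), do mention algorithms. Sterkenburg (2022) characterizes proper computable PAC (CPAC) learning through computable empirical risk minimization. Delle Rose et al. (2023) characterize improper CPAC learning through computable witnesses of non-shattering. For computable online (c-online) learning, Hasrati and Ben-David (2023) use extensions of partial computable functions, and they name a purely combinatorial characterization as a major open problem.

One case of this problem is understood. An effectively enumerable class is c-online learnable with *some* finite mistake bound exactly when its Littlestone dimension is finite (Assos et al., 2023; Kozachinskiy and Steifer, 2024). That result determines neither the best mistake bound nor agnostic learnability. The effective Littlestone dimension does not fill the gap, since its finiteness does not guarantee a computable learner (Delle Rose et al., 2024).

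A combinatorial condition cannot distinguish a class from a *copy* obtained by permuting its domain. However, even the halfplanes have both learnable and unlearnable enumerable copies (Section 6.2). The weakest renaming-invariant guarantee of computable learnability is therefore that every enumerable copy is learnable.

Our main result is a combinatorial characterization of this guarantee. We let an adversary relocate finitely many points, provided that no label pattern on them is lost. This defines a closure operator $\mathrm{cl}$ on sets of samples, and with it "mobile" versions of the classical dimensions (Section 3).

| Guarantee in every enumerable copy | Characterization | Section |
|---|---|---|
| c-online learner with $d$ mistakes | $\mathrm{Mdim}\le d$ | 5.1 |
| total c-online learner with $d$ mistakes | $\mathrm{Mdim}^*\le d$ | 5.1 |
| anytime optimal c-online learner | forced predictions do not conflict after closure | 5.2 |
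| agnostic c-online learner | $\mathrm{Mdim}^*<\infty$ | 5.3 |
| improper CPAC learner | $\mathrm{MVC}<\infty$ | 6.1 |
| proper CPAC learner with computable sample bound | finite VC dimension, and the realizable samples are closed | 6.1 |

For arbitrary classes, both "computable" and "enumerable" are taken relative to a sufficiently strong oracle. The characterizations do not depend on which oracle is chosen. No oracle is needed for the PAC results when the class has a decidable existential theory. None is needed for the mistake and regret bounds when the class is definable in a decidable $\omega$-categorical structure (Section 5.4). Appendix C shows that some such assumption is necessary.

As applications, we show that zero sets of bounded-degree polynomials, unlike halfplanes, are learnable in every enumerable copy. We also show that the two necessary conditions of Hasrati and Ben-David for agnostic c-online learning are not jointly sufficient (Section 6.3). These applications use no oracle.

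Our method comes from computable structure theory. The lemmas of Section 4 adapt the theorem of Ash and Nerode (1981) on relations that are enumerable in every copy of a structure. The online results follow by applying these lemmas once for each mistake. Harrison-Trainor and Akbari (2024) previously used relativization to strong oracles to argue that natural learnable classes are computably learnable. Our results show that this fails once the domain may be renamed.

Section 2 reviews background and Section 3 defines the dimensions. Section 4 relates the closure operator to computation. Sections 5 and 6 treat online and PAC learning, respectively.

## 2 General Background

### 2.1 Online Learning

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathbb N}$ is nonempty and countable. We identify a hypothesis with its support when convenient. A *sample* is a finite sequence of labeled points, $\varepsilon$ is the empty sample, and $S^\frown(x,y)$ is $S$ followed by $(x,y)$. We write $\mathcal H_S$ for the hypotheses consistent with $S$, and $\mathcal R$ for the set of $\mathcal H$-realizable samples.

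For a set $\mathcal B$ of samples, let
$$\mathrm{split}(\mathcal B)=\{S:\text{ for some }x,\ \text{both }S^\frown(x,0)\text{ and }S^\frown(x,1)\text{ lie in }\mathcal B\}.$$
The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the least $d$ with $\varepsilon\notin\mathrm{split}^{d+1}(\mathcal R)$. Here and below, a dimension is infinite if no such $d$ exists. It equals the optimal mistake bound of unrestricted learners (Littlestone, 1988).

We use the learning models of Hasrati and Ben-David (2023). A *c-online learner* is a partial computable map $L(S,x)\in\{0,1\}$ that is defined whenever $S$ is realizable. It is *total* if it is always defined. It is *optimal* if its mistake bound is $\mathrm{Ldim}(\mathcal H)$. It is *anytime optimal* if, after every realizable $S$, it makes at most $\mathrm{Ldim}(\mathcal H_S)$ further mistakes on any realizable continuation.

An *agnostic c-online learner* is a total computable map with rational values in $[0,1]$, and it pays the absolute loss. Its *regret* $R(T)$ is its largest excess loss over the best hypothesis on a sample of length $T$. A class is agnostically c-online learnable if some such learner has $R(T)=o(T)$.

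### 2.2 Computability

A *listing* of $\mathcal H$ is a sequence $h_0,h_1,\ldots$ with range $\mathcal H$. A class is *recursively enumerably representable (RER)* if it has a listing for which $(i,x)\mapsto h_i(x)$ is computable.

CPAC learning will mean agnostic PAC learning by a total algorithm that outputs programs for total hypotheses. A *$d$-witness* assigns an unrealizable labeling to every set of $d+1$ points.

**Theorem 1 (Sterkenburg, 2022; Delle Rose et al., 2023).** *A class is improperly CPAC learnable iff it has a computable $d$-witness for some $d$. It is properly CPAC learnable with a computable sample bound iff it has finite VC dimension and a computable empirical risk minimizer.*

For an RER class, a computable empirical risk minimizer exists iff realizability is decidable. In one direction, check whether the minimizer has zero loss. In the other, find a largest realizable subsample and search the listing for a hypothesis consistent with it.

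All these definitions, and the proof of Theorem 1, relativize to any oracle.

## 3 Setup and definitions

We define copies and the closure operator in Section 3.1, the dimensions in Section 3.2, and our effectiveness assumptions in Section 3.3.

### 3.1 Copies and moves

For a permutation $\pi$ of $\mathbb N$, the class $\mathcal H^\pi=\{h\circ\pi:h\in\mathcal H\}$ is a *copy* of $\mathcal H$. We regard $u$ as the name of the point $\pi(u)$. Maps act on samples by changing the points and keeping the labels. Thus $S$ is $\mathcal H^\pi$-realizable iff $\pi(S)\in\mathcal R$.

By enumerating a copy, an algorithm can discover that a label pattern occurs. It cannot directly discover that a pattern is absent. Its program may also contain finitely many facts about particular points and hypotheses. The next definition describes what such an algorithm cannot rule out.

**Definition 2 (anchor, move).** An *anchor* is a finite set $P$ whose members are hypotheses of $\mathcal H$ or indicators of single points. A *$P$-move* on a finite set $A\subseteq\mathbb N$ is an injection $f:A\to\mathbb N$ such that:

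1. for every $h\in\mathcal H$, some $h'\in\mathcal H$ satisfies $h'\circ f=h|_A$;
2. $p\circ f=p|_A$ for every $p\in P$.

**Definition 3 (closure).** For a set $\mathcal B$ of samples, $S\in\mathrm{cl}_P(\mathcal B)$ if every finite $A$ containing the points of $S$ admits a $P$-move $f$ with $f(S)\in\mathcal B$. If such an $A$ admits no such move, we call $(A,S)$ a *blocked pair* for $P$ and $\mathcal B$.

Identity maps and compositions of $P$-moves are $P$-moves. In particular, $\mathcal B\subseteq\mathrm{cl}_P(\mathcal B)$. The closure grows with $\mathcal B$ and shrinks as $P$ grows.

### 3.2 Mobile dimensions

**Definition 4 (mobile Littlestone dimensions).** Put $\mathcal B_0^P=\mathcal C_0^P=\mathcal R$ and
$$\mathcal B_{j+1}^P=\mathrm{split}\big(\mathrm{cl}_P(\mathcal B_j^P)\big),\qquad \mathcal C_{j+1}^P=\mathcal R\cap\mathrm{split}\big(\mathrm{cl}_P(\mathcal C_j^P)\big).$$
Then $\mathrm{Mdim}^*(\mathcal H)$ is the least $d$ such that $\varepsilon\notin\mathcal B_{d+1}^P$ for some anchor $P$. The dimension $\mathrm{Mdim}(\mathcal H)$ is defined in the same way from $\mathcal C_{d+1}^P$.

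By induction on $j$, the sets $\mathcal B_j^P$ and $\mathcal C_j^P$ shrink as $P$ grows. Also $\mathrm{Ldim}\le\mathrm{Mdim}\le\mathrm{Mdim}^*$.

**Definition 5 (mobile VC dimension).** $\mathrm{MVC}(\mathcal H)$ is the least $d$ such that, for some anchor $P$, every set of $d+1$ points has a labeling outside $\mathrm{cl}_P(\mathcal R)$.

These definitions do not refer to computation, and they take the same values on all copies.

### 3.3 Effectiveness assumptions

**Definition 6 (adequate oracle).** An oracle is *adequate* for $\mathcal H$ if it decides every arithmetical statement about some listing of $\mathcal H$.

Every class has adequate oracles: take any oracle that computes the $\omega$-jump of a listing. Such an oracle decides all the sets in Definition 4, and their blocked pairs, uniformly in $j$ and $P$. It also computes the classical learners for $\mathcal H$ itself. It need not reveal the permutation behind a copy that is RER relative to it.

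**Definition 7 (tame class).** A class is *tame* if it has a listing for which solvability of finite systems of conditions
$$h_i(x)=0,\qquad h_i(x)=1,\qquad x=x',\qquad x\ne x'$$
is decidable. Each index and each point in a system may be a variable or a specified number.

A tame class is RER, and its patterns on any finite set are computable. Its blocked pairs for $\mathcal R$ are decidable, since the existence of a suitable move is a system of the above form. Every class is tame relative to an adequate oracle.

## 4 Computing in a copy

This section shows that the closure describes exactly what can be excluded in every copy. Both lemmas hold relative to any oracle.

### 4.1 What can be excluded in every copy

**Lemma 8 (recognizing blocked pairs).** *Suppose that $\mathcal H$ is RER and $\mathcal R$ is decidable. Let $\mathcal F$ be an r.e. family of blocked pairs for $P$ and $\mathcal B$. For every RER copy $\mathcal H^\pi$, there is an r.e. set $U$ such that $\pi(U)$ is disjoint from $\mathrm{cl}_P(\mathcal B)$ and contains every sample occurring in $\mathcal F$.*

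**Proof.** Each of the finitely many functions $p\circ\pi$, for $p\in P$, is computable. Consider a pair $(A,S)\in\mathcal F$ and an injection $\phi:A\to\mathbb N$. Enumerate $\phi(S)$ into $U$ once both of the following have been verified:

- every pattern of $\mathcal H$ on $A$ equals $g\circ\phi$ for some listed $g\in\mathcal H^\pi$;
- $p\circ\pi\circ\phi=p|_A$ for every $p\in P$.

These conditions are r.e., and they say exactly that $\pi\circ\phi$ is a $P$-move.

If $\pi(\phi(S))$ were in $\mathrm{cl}_P(\mathcal B)$, some $P$-move on $\pi(\phi(A))$ would take it into $\mathcal B$. Composing the two moves would contradict that $(A,S)$ is blocked. For the remaining claim, take $\phi=\pi^{-1}|_A$. ∎

In particular, if all the blocked pairs can be enumerated, then $\{S:\pi(S)\notin\mathrm{cl}_P(\mathcal B)\}$ is r.e.

### 4.2 A copy in which nothing more can be excluded

Call $\mathcal H^\pi$ *hard for $\mathcal B$* if every r.e. set $U$ of samples with $\pi(U)\cap\mathcal B=\emptyset$ satisfies $\pi(U)\cap\mathrm{cl}_P(\mathcal B)=\emptyset$ for some anchor $P$.

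**Lemma 9 (existence of a hard copy).** *Suppose that $\mathcal H$ is RER and $\mathcal R$ is decidable. Let $\mathcal D_0,\mathcal D_1,\ldots$ be uniformly decidable sets of samples whose blocked pairs are decidable, uniformly in the set and the anchor. Then some RER copy is hard for every $\mathcal D_b$.*

**Proof.** Fix a computable listing $(h_i)$, through which anchors are specified. List all pairs $(U,b)$, with $U$ an r.e. set of samples, as requirements $Q_0,Q_1,\ldots$.

We maintain an injection $\sigma$ from a finite initial segment of names to points, and a finite list of *rows* $g_i\in\mathcal H$. Both may be revised, but a table entry $E(i,u)=g_i(\sigma(u))$ will never change once it exists. Each requirement is *asleep*, *waiting*, or *done*. Initially all are asleep. Stage $s$ has three steps.

1. Append $h_0,\ldots,h_s$ as rows. Give the next unused names to those points in $\{0,\ldots,s\}$ that currently have none.
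2. Wake the first sleeping requirement $Q_r$, which is now waiting. Its anchor $P_r$ consists of all current rows and the indicators of all currently named points.
3. Let $A$ be the range of $\sigma$. Find the first waiting $Q_r=(U,b)$, if any, for which the following holds. Some sample $S$ on current names is enumerated into $U$ within $s$ steps, and some $P_r$-move $f$ on $A$ has $f(\sigma(S))\in\mathcal D_b$. This requirement *acts*:
   - Replace $\sigma$ by $f\circ\sigma$.
   - Replace each row $g$ by some $g'\in\mathcal H$ with $g'\circ f=g|_A$, leaving the rows recorded in $P_r$ unchanged.
   - Mark $Q_r$ done, and put all later requirements to sleep.

The hypotheses of the lemma make each stage effective. Step 3 preserves all table entries, so $E$ is a total computable function.

While $Q_r$ stays awake, the names and rows that existed when it woke keep their values. Indeed, only $Q_r$ and later requirements act during this time. The later ones woke after $Q_r$, so by induction on the stage their anchors also record those values.

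A requirement acts at most once each time it wakes, and only an earlier requirement can put it to sleep. By induction on $r$, each $Q_r$ therefore wakes for a last time, at a stage no smaller than $r$. At that stage $h_0,\ldots,h_r$ become permanent rows, and $0,\ldots,r$ receive permanent names. Every name and every row is eventually fixed in this way. Hence $\sigma$ converges to a permutation $\pi$, and $E$ lists $\mathcal H^\pi$.

Now let $Q_r=(U,b)$ and suppose that $\pi(U)\cap\mathcal D_b=\emptyset$. If $Q_r$ acted after its last waking, then $Q_{r+1}$ would wake for the last time at the next stage. This would keep the image of some $S\in U$ in $\mathcal D_b$ permanently, which is impossible. So $Q_r$ waits forever with a fixed anchor $P_r$.

Suppose that some $S\in U$ had $\pi(S)\in\mathrm{cl}_{P_r}(\mathcal D_b)$. At all large stages, $S$ has been enumerated, $\sigma(S)=\pi(S)$, and no earlier requirement acts. The definition of the closure would then make $Q_r$ act, a contradiction. ∎

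## 5 C-online learnability

We determine the mistake bounds in Section 5.1, and treat anytime optimal and agnostic learning in Sections 5.2 and 5.3. In these three subsections, all computability notions are relative to an oracle adequate for $\mathcal H$. Section 5.4 gives a version without an oracle.

### 5.1 Characterizing the mistake bound

**Theorem 10 (exact mistake bounds).** *If $\mathrm{Mdim}(\mathcal H)\le d$, every RER copy has a c-online learner with mistake bound at most $d$. If $\mathrm{Mdim}^*(\mathcal H)\le d$, every RER copy has a total such learner.*

*Conversely, there is one RER copy in which every c-online learner has mistake bound at least $\mathrm{Mdim}(\mathcal H)$, and every total one has mistake bound at least $\mathrm{Mdim}^*(\mathcal H)$.*

**Proof.** Write $\mathcal G_j^P=\mathcal C_j^P$ for general c-online learners, and $\mathcal G_j^P=\mathcal B_j^P$ for total learners.

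For the upper bound, we may take $d$ equal to the dimension. Choose $P$ with $\varepsilon\notin\mathcal G_{d+1}^P$, and let $\mathcal H^\pi$ be an RER copy. The learner stores the subsequence $\Sigma$ of examples on which it erred. With $i=|\Sigma|$, it maintains
$$\pi(\Sigma)\notin\mathrm{cl}_P(\mathcal G_{d+1-i}^P).\tag{1}$$
This holds initially because moves fix $\varepsilon$.

Suppose $i\le d$, and in the general case suppose also that the history is realizable. Then (1) gives $\pi(\Sigma)\notin\mathrm{split}(\mathrm{cl}_P(\mathcal G_{d-i}^P))$. So every query $u$ has a label $y$ with
$$\pi(\Sigma^\frown(u,y))\notin\mathrm{cl}_P(\mathcal G_{d-i}^P).$$
By Lemma 8, the learner can find such a $y$. It predicts $1-y$, and a mistake preserves (1).

At $i=d+1$, condition (1) makes $\pi(\Sigma)$ unrealizable. Hence at most $d$ mistakes occur on realizable samples. If $i$ reaches $d+1$, the learner predicts $0$ thereafter. When $\mathcal G=\mathcal B$, no step used realizability, so the learner is total.

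For the lower bound, Lemma 9 gives an RER copy $\mathcal H^\pi$ that is hard for all the sets $\mathcal B_j^P$ and $\mathcal C_j^P$. Let $L$ be a learner of the relevant kind for this copy, with mistake bound $d$. For $0\le j\le d+1$, let $U_j$ be the r.e. set of samples of length $d+1-j$ on which $L$ halts and errs in every round. We construct anchors $P_j$ with
$$\pi(U_j)\cap\mathcal G_j^{P_j}=\emptyset.\tag{2}$$
For $j=0$, this is the mistake bound of $L$, and we take $P_0=\emptyset$.

Given (2), hardness supplies an anchor $P'$ such that $\pi(U_j)$ misses $\mathrm{cl}_{P'}(\mathcal G_j^{P_j})$. Put $P_{j+1}=P_j\cup P'$. By monotonicity,
$$\pi(U_j)\cap\mathrm{cl}_{P_{j+1}}(\mathcal G_j^{P_{j+1}})=\emptyset.\tag{3}$$

Suppose that $S\in U_{j+1}$ and $\pi(S)\in\mathcal G_{j+1}^{P_{j+1}}$. Then for some $x$, both labeled extensions of $\pi(S)$ by $x$ lie in the closure in (3). The learner answers on $(S,\pi^{-1}(x))$, either because it is total or because $S$ is realizable. Extending $S$ by the opposite label gives a member of $U_j$, contradicting (3). This proves (2) for $j+1$.

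Finally, $U_{d+1}=\{\varepsilon\}$, so (2) shows that the relevant dimension is at most $d$. ∎

**Corollary 11 (optimal c-online learning).** *If $\mathrm{Ldim}(\mathcal H)<\infty$, then every RER copy is optimally c-online learnable iff $\mathrm{Mdim}(\mathcal H)=\mathrm{Ldim}(\mathcal H)$.*

### 5.2 Characterizing anytime optimal c-online learning

Assume $\mathrm{Ldim}(\mathcal H)<\infty$. Let $\mathcal A$ consist of the realizable samples $S^\frown(x,y)$ with $\mathrm{Ldim}(\mathcal H_{S^\frown(x,y)})=\mathrm{Ldim}(\mathcal H_S)$.

These samples record the forced predictions: a learner is anytime optimal iff it predicts the last label of every sample in $\mathcal A$ correctly. If it does, each mistake lowers the Littlestone dimension of the version space. If it errs on $S^\frown(x,y)\in\mathcal A$, an adversary can force $1+\mathrm{Ldim}(\mathcal H_S)$ mistakes after $S$.

**Theorem 12 (anytime optimal learning).** *Every RER copy has an anytime optimal c-online learner iff $\mathcal R\cap\mathrm{split}(\mathrm{cl}_P(\mathcal A))=\emptyset$ for some anchor $P$.*

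**Proof.** Suppose that the condition holds. On a realizable history $S$ and a query $u$, use Lemma 8 to find $y$ with $\pi(S^\frown(u,y))\notin\mathrm{cl}_P(\mathcal A)$, and predict $1-y$. This learner makes every forced prediction.

Conversely, let $L$ be anytime optimal in an RER copy that is hard for $\mathcal A$. The samples $S^\frown(u,1-L(S,u))$, taken over all inputs on which $L$ returns a label, form an r.e. set whose image misses $\mathcal A$. Its image therefore misses $\mathrm{cl}_P(\mathcal A)$ for some $P$. For every realizable $S$ and every $u$, this set contains an extension of $S$ by $u$. The condition follows. ∎

### 5.3 Characterizing agnostic c-online learning

The next proof makes the expert and block arguments of Ben-David et al. (2009) effective.

**Theorem 13 (regret bounds).** *Let $D=\mathrm{Mdim}^*(\mathcal H)$. If $D<\infty$, every RER copy has an agnostic c-online learner with regret $O(\sqrt{DT\log(T+1)})$. For any $D$, there is an RER copy in which every agnostic c-online learner satisfies*
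$$R(T)\ge\tfrac14\sqrt{T\min\{D,T\}}\qquad\text{for all }T.$$
*In particular, every RER copy is agnostically c-online learnable iff $D<\infty$.*

**Proof.** Take a total learner with at most $D$ mistakes. For each set $J$ of at most $D$ rounds among the first $T$, define an expert. It runs the learner, flips the predictions in the rounds of $J$, and feeds the resulting labels back to the learner. Totality makes every expert computable. Every hypothesis agrees with one of these at most $(T+1)^D$ experts on the presented points. Exponential weights with a rational update factor, together with doubling of the horizon, gives the upper bound.

For the lower bound, use the hard copy from Theorem 10. We may assume $d=\min\{D,T\}\ge1$. Put $m=\lfloor T/d\rfloor$, and let $L$ be an agnostic c-online learner.

After any history, present one point $m$ times with independent uniform labels. The expected loss of $L$ is $m/2$. By Khintchine's inequality (Szarek, 1976), a sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/2}$. Thus some label block makes the loss of $L$ exceed that of the majority label by at least $\sqrt{m/8}$.

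Define a total learner that keeps an internal history for $L$. On a query $u$, it computes such a block, with majority label $y$, and predicts $1-y$. It appends the block to the internal history only if this prediction is wrong.

By Theorem 10, this learner makes $d$ mistakes on a sample consistent with some hypothesis $h$ of the copy. On each of the first $d$ appended blocks, $h$ gives the majority label. Pad these blocks to length $T$ with examples labeled by $h$. The regret of $L$ is then at least $d\sqrt{m/8}\ge\sqrt{dT}/4$. ∎

### 5.4 Removing the oracle

A countable structure is *decidable* if its first-order statements with parameters are decidable. By the Ryll-Nardzewski theorem, an $\omega$-categorical structure has the following property (see Hodges, 1997). For each finite set of parameters and each length, the automorphisms fixing those parameters have finitely many orbits on tuples of that length, and each orbit is definable from the parameters. Examples include $(\mathbb N,=)$, $(\mathbb Q,<)$, and the random graph.

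A class is *definable* in a structure if its domain is an infinite definable set, identified computably with $\mathbb N$, and its hypotheses form a definable family.

**Theorem 14.** *If $\mathcal H$ is definable in a decidable $\omega$-categorical structure, then Theorems 10 and 13 and Corollary 11 hold without an oracle.*

**Proof.** The class is RER and $\mathcal R$ is decidable. Automorphisms fixing the parameters of $\mathcal H$ and $P$ preserve the sets $\mathcal G_j^P$, their closures, and their blocked pairs.

The upper bound in Theorem 10 uses one anchor and only samples of length at most $d+1$. For each relevant closure, choose one blocked pair for each of the finitely many orbits of such samples outside it. The orbits of these pairs are definable, and hence decidable. Their union serves as $\mathcal F$ in Lemma 8.

For the lower bound, apply Lemma 9 to an effective list of all definable sets of samples of a fixed length, with parameters allowed. Their blocked pairs are decidable because the existence of a move is a first-order statement. The list includes each fixed-length part of each $\mathcal G_j^P$, although we need not know where it occurs. Moves preserve length, so hardness for these parts is all that the lower bound uses.

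Corollary 11 and Theorem 13 follow as before. ∎

## 6 CPAC learnability

We give the PAC characterizations in Section 6.1 and apply them to geometric classes in Section 6.2. Section 6.3 separates CPAC learning from agnostic c-online learning for classes of finite Littlestone dimension.

### 6.1 Characterizing CPAC learning

**Theorem 15 (CPAC learning).** *Let $\mathcal H$ be tame.*

1. *Every RER copy is improperly CPAC learnable iff $\mathrm{MVC}(\mathcal H)<\infty$.*
2. *Every RER copy is properly CPAC learnable with a computable sample bound iff $\mathcal H$ has finite VC dimension and $\mathrm{cl}_P(\mathcal R)=\mathcal R$ for some anchor $P$.*

*Both statements hold for arbitrary $\mathcal H$ relative to an adequate oracle.*

**Proof.** Suppose that $P$ shows $\mathrm{MVC}(\mathcal H)\le d$. In any RER copy, Lemma 8 lets us search for a labeling of $d+1$ given names whose image lies outside $\mathrm{cl}_P(\mathcal R)$. This is a computable $d$-witness.

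Conversely, take an RER copy that is hard for $\mathcal R$. The labeled sets returned by a computable $d$-witness form an r.e. set of unrealizable samples. Its image misses $\mathrm{cl}_P(\mathcal R)$ for some $P$, so $\mathrm{MVC}(\mathcal H)\le d$. Theorem 1 now gives part 1.

Realizability is r.e. in every RER copy. If $\mathrm{cl}_P(\mathcal R)=\mathcal R$, its complement is also r.e. by Lemma 8, so it is decidable. Conversely, if realizability is decidable in the hard copy, apply hardness to the set of all unrealizable samples. This yields $\mathrm{cl}_P(\mathcal R)=\mathcal R$ for some $P$. Theorem 1 gives part 2.

The last assertion follows by relativization. ∎

### 6.2 Inequalities and equations

Let $\mathcal H_{half}$ consist of the closed halfplanes with rational coefficients, on the domain $\mathbb Q^2$. Under the usual encoding it is properly CPAC learnable, since linear programming decides realizability.

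**Theorem 16.** *Some RER copy of $\mathcal H_{half}$ is not improperly CPAC learnable.*

**Proof.** The class is tame (Appendix A), so it suffices to show that $\mathrm{MVC}(\mathcal H_{half})=\infty$.

Given an anchor $P$, choose an open disc on which every member of $P$ is constant. Take any number of rational points on a horizontal line inside the disc, with arbitrary labels. Let $A$ be a finite set containing them.

Move the positive points up and the negative points down by a rational $\eta>0$, and fix the rest of $A$. Each of the finitely many halfplane patterns on $A$ is realized by a line avoiding $A$. For small $\eta$, this map is therefore a $P$-move. The upper halfplane of the original horizontal line realizes the moved sample. Thus every labeling lies in $\mathrm{cl}_P(\mathcal R)$. ∎

Now let $V$ be a finite-dimensional rational vector space of polynomials over $\mathbb Q$ in $n$ variables. Let $\mathcal H_V$ consist of the zero sets in $\mathbb Q^n$ of the members of $V$.

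**Theorem 17.** *Every RER copy of $\mathcal H_V$ is properly CPAC learnable and agnostically c-online learnable.*

**Proof.** Identify each point with its evaluation functional on $V$. The *rank* of a set is the dimension of its span. A *flat* of a finite set $A$ consists of the points of $A$ in some linear subspace. Since $\mathbb Q$ is infinite, the patterns of $\mathcal H_V$ on $A$ are exactly its flats.

Let $r$ be the rank of the whole domain. We claim that every move $f$ on a set $A$ of rank $r$ preserves the rank of each $X\subseteq A$. Extend a basis $x_1,\ldots,x_j$ of $X$ to a basis $x_1,\ldots,x_r$ of $A$, and let $F_i$ be the flat spanned by the first $i$ points. Then
$$f(F_0)\subsetneq f(F_1)\subsetneq\cdots\subsetneq f(F_r)$$
are flats of $f(A)$. Their ranks increase strictly and are at most $r$, so $f(F_i)$ has rank $i$. The points $f(x_1),\ldots,f(x_j)$ are independent, and $f(X)\subseteq f(F_j)$. This proves the claim.

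Such a move therefore creates no new patterns. So $(A,S)$ is blocked for $\mathcal R$ and the empty anchor whenever $A$ has rank $r$ and $S$ is an unrealizable sample on $A$. These pairs are decidable by linear algebra. By Lemma 8, realizability is decidable in every RER copy.

In such a copy, predict $1$ on $u$ exactly when $S^\frown(u,0)$ is unrealizable. This learner is total. On a realizable sample, each mistake raises the rank of the positive points, so it errs at most $r$ times. The expert construction in Theorem 13 gives an agnostic learner. The VC dimension is at most $r$, so Theorem 1 gives a proper CPAC learner. ∎

### 6.3 Gap between CPAC and agnostic c-online learning

Hasrati and Ben-David (2023) show that agnostic c-online learning requires both finite Littlestone dimension and a computable witness. These conditions do not suffice, even if they hold in every RER copy. Our construction borrows from Delle Rose et al. (2024) the idea of leaving one label undetermined at a time.

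**Theorem 18.** *There is an RER class of finite Littlestone dimension that is not agnostically c-online learnable, although all its RER copies are improperly CPAC learnable.*

**Proof.** The domain consists of three special points $m_0,m_1,m_*$ and pairwise disjoint blocks. There are infinitely many *open* blocks and infinitely many *closed* blocks. Each block has infinitely many points marked $0$ and infinitely many marked $1$. Each open block $B$ also has one unmarked point $u_B$. Write $B_1$ for the points of $B$ marked $1$. The class $\mathcal H_{block}$ consists of:

- $\{m_y,x\}$, for each point $x$ marked $y$;
- $\{m_*\}\cup B$, for each block $B$;
- $B_1$, for each closed block $B$.

Each of these three families has finite Littlestone dimension, and hence so does their union. Coding points and hypotheses by tagged tuples makes the class definable in $(\mathbb N,=)$ with finitely many constants. In particular, it is tame.

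Appendix B shows that $\mathrm{MVC}(\mathcal H_{block})<\infty$ and $\mathrm{Mdim}^*(\mathcal H_{block})=\infty$. By Theorems 14 and 15, one of its RER copies has the required properties. ∎

## 7 Conclusion and Future Work

Computable learnability depends on how the domain is named, even for halfplanes. Once all effective namings are considered, its obstructions have a combinatorial description: finitely many points can be relocated without losing any of their label patterns. The resulting closure operator characterizes the online and PAC models considered here, and gives exact mistake bounds.

An isomorphism type can itself encode an undecidable problem, which is why our general theorems use an oracle (Appendix C). Tameness removes this need for PAC learning. For online learning we have removed it only under a stronger assumption.

**Open Question.** Does Theorem 10 hold without an oracle for every class definable over the real algebraic numbers?

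## Appendix A. Proof that $\mathcal H_{half}$ is tame

Solvability over the reals of a system from Definition 7 is decidable (Tarski, 1951). It remains to turn a real solution into a rational one.

Shift each variable halfplane slightly so that its boundary avoids all points of the system, without changing their labels. The conditions involving variable halfplanes, and all conditions $x\ne x'$, now hold on an open neighborhood of the solution.

The remaining conditions are rational linear equations and strict or weak inequalities in the coordinates of the points. Rational points are dense in their solution set. Hence the whole system has a rational solution. ∎

## Appendix B. Mobile dimensions of $\mathcal H_{block}$

**Lemma 19.** $\mathrm{MVC}(\mathcal H_{block})<\infty$.

**Proof.** Let $P$ consist of the indicators of the special points, and let $f$ be a $P$-move on a set $A$ containing them. Then $f$ fixes the special points.

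Because $f$ preserves the patterns $\{m_y,x\}$, it sends marked points to points with the same mark. Because it preserves the patterns $\{m_*\}\cup B$, two nonspecial points share a block iff their images do.

Consequently, for every hypothesis $h$, the support of $h\circ f$ is the intersection with $A$ of one of the following: a set of size at most two, a set $\{m_*\}\cup B$, a set $B_1$, or a set $B_1\cup\{u_B\}$. These sets form a finite union of classes of finite VC dimension, and every sample in $\mathrm{cl}_P(\mathcal R)$ is consistent with one of them. ∎

**Lemma 20.** $\mathrm{Mdim}^*(\mathcal H_{block})=\infty$.

**Proof.** Fix an anchor $P$. Call a block *free* if every member of $P$ vanishes on it. All but finitely many blocks are free. Let $\mathcal D$ consist of the samples of marked points from a single free open block, labeled by their marks. In particular, $\varepsilon\in\mathcal D$.

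Take $S\in\mathcal D$ within a free open block $B$, a label $y$, and a finite set $A$ containing $u_B$ and the points of $S$. Choose a free block $B'$ disjoint from $A$. Define $f$ to map $A\cap B$ injectively into $B'$, preserving marks and sending $u_B$ to a point marked $y$. Let $f$ fix the rest of $A$.

The map preserves $P$, since both blocks are free. It also preserves every pattern on $A$:

- Hypotheses belonging to blocks other than $B$ and $B'$ serve as their own replacements.
- The hypothesis $\{m_*\}\cup B$ is replaced by $\{m_*\}\cup B'$.
- A hypothesis $\{m_z,x\}$ with $x\in A\cap B$ is replaced by $\{m_z,f(x)\}$.
- Every other hypothesis belonging to $B$ or $B'$ vanishes on the nonspecial points of $A$. It is replaced by a hypothesis of the same kind from a further block disjoint from $A\cup B'$.

Thus $f$ is a $P$-move. The sample $f(S^\frown(u_B,y))$ is realizable if $B'$ is closed, and lies in $\mathcal D$ if $B'$ is open. Therefore
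$$\mathcal D\subseteq\mathrm{split}(\mathrm{cl}_P(\mathcal R))\cap\mathrm{split}(\mathrm{cl}_P(\mathcal D)).$$
Induction gives $\mathcal D\subseteq\mathcal B_j^P$ for every $j\ge1$. Since $P$ was arbitrary, the dimension is infinite. ∎

## Appendix C. The oracle cannot always be removed

**Proposition 21.** *There is an RER class with finite $\mathrm{MVC}$ and no improperly CPAC learnable RER copy. There is also an RER class with finite $\mathrm{Mdim}^*$ and no agnostically c-online learnable RER copy.*

**Proof.** Given an RER class $\mathcal K$, add two new points $m_0,m_1$ on which all its hypotheses vanish. Then add the hypotheses $\{m_{j\bmod 2},j,j+1\}$ for all $j\in\mathbb N$. The resulting class $\mathcal K^+$ is RER, and this operation preserves finiteness of both classical dimensions.

In any listed copy of $\mathcal K^+$, the names of $m_0,m_1,0$ determine all other names effectively. To find the name of $j+1$, search for a hypothesis containing the names of $m_{j\bmod 2}$ and $j$, and then for its third point. So, relative to any oracle, every RER copy is obtained by a computable permutation.

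Relative to an adequate oracle, classical learners and witnesses therefore transfer to all RER copies. By Theorems 10 and 15, finite Littlestone dimension of $\mathcal K$ implies $\mathrm{Mdim}^*(\mathcal K^+)<\infty$, and finite VC dimension implies $\mathrm{MVC}(\mathcal K^+)<\infty$.

Without an oracle, a learner for any RER copy of $\mathcal K^+$ transfers back to a learner for $\mathcal K$. Taking for $\mathcal K$ the unlearnable classes of Theorems 16 and 18 proves the two statements. ∎
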